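# Survivable Network Design with Vertex Labels: Factor 4+ε in m·poly(k, log m, 1/ε) Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every vertex $v$ of an undirected graph with $m$ edges and non-negative edge costs carries a label $r_v\in\{0,\dots,k\}$. We seek a cheapest set of edges containing $\min\{r_u,r_v\}$ edge-disjoint paths between every two vertices $u,v$. We give a randomized algorithm that, with high probability, comes within a factor $4+\varepsilon$ of the optimum in $m\cdot\mathrm{poly}(k,\log m,1/\varepsilon)$ expected time. This is nearly linear for polylogarithmic $k$, and the factor does not depend on $k$. The algorithm carries out iterative rounding using only approximate LP solutions, with near-linear-time minimum-cost flow as a black box.

## 1 Introduction

The Survivable Network problem with vertex labels contains Steiner Tree (labels 0 and 1), $k$-Edge-Connected Spanning Subgraph (all labels $k$), and the problem of finding $k$ edge-disjoint paths of least total cost. Two general methods are known for it.

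The first is the primal-dual method. Williamson, Goemans, Mihail and Vazirani [20] raise the connectivity one unit at a time, with one run of the Goemans-Williamson clustering procedure per unit. Goemans et al. [11] improved the resulting factor to $2H(k)$, where $H(k)=1+\frac12+\dots+\frac1k$. Gabow, Goemans and Williamson [10] gave an implementation taking roughly quadratic time. Cole, Hariharan, Lewenstein and Porat [8] reached nearly linear time for labels $\{0,1,2\}$, with a factor just above 3, and left higher connectivities open. Cole and Hariharan [7] later used tree packings to obtain a fast implementation for higher connectivities. All these guarantees deteriorate as $k$ grows.

The second is Jain's iterative rounding [12], which gives factor 2 for every $k$. Its implementations, including that of Feldmann, Könemann, Pashkovich and Sanità [9], are far from linear time. Three issues stand in the way.

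1. The linear program has exponentially many constraints.
2. Edges of large value are guaranteed at *vertices* of the feasible region. A solution that is only nearly optimal may have none.
3. An iteration may fix a single edge, so there may be linearly many iterations.

Chalermsook et al. [3] proposed fast algorithms for survivable network design as a goal, and identified both solving and rounding the LP as obstacles. For $k$-Edge-Connected Spanning Subgraph they obtained factor $2+\varepsilon$ in $\tilde O((m+k^2n^{1.5})/\varepsilon^2)$ time on $n$ vertices. Zhou [21] recently obtained factor 2 in $\tilde O(km+k^4n)$ time. Both results rest on packing spanning arborescences, which requires all labels to be equal.

**Our Contribution.** We address all three issues. We reduce the problem to $\mathrm{poly}(k,\log m,1/\varepsilon)$ minimum-cost flow computations, on graphs larger than the input by a factor of the same form. With the flow algorithm of Wice [19], this takes $m\cdot\mathrm{poly}(k,\log m,1/\varepsilon)$ expected time. With that of Chen et al. [4], the factor $m$ becomes $m^{1+o(1)}$. We obtain, with high probability:

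1. A factor $4+\varepsilon$ for the Survivable Network problem with labels in $\{0,\dots,k\}$, where each edge may be bought once.
2. The same factor for Subset $k$-Edge-Connectivity and for single-source edge-connectivity requirements of at most $k$.
3. The same factor for the augmentation and multi-copy versions of these problems.

To our knowledge, no factor independent of $k$ was known for the first problem in comparable time. Our result has three limitations. The factor is $4+\varepsilon$ rather than 2. Arbitrary pairwise requirements are not covered. The polynomial has very large degree, which we have not tried to reduce.

**Perturbing and Thinning.** We repeatedly solve the LP approximately under slightly perturbed costs, and move whenever this lowers a concave potential. When no such move is available, we prove that almost all remaining edges lie on long chains that hardly interact. At that point it is safe to make a constant fraction of the edges free, chosen at random, and to double the cost of as many others. The algorithm never has to certify that it has found the chains. After $O(\log m)$ such stages no edges remain.

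Several ingredients are borrowed. The endpoint count is Jain's [12], and the logarithmic potential is that of reweighted $\ell_1$ minimization [2]. Projecting a random point onto a convex body is an idea of Rothvoss [16]. The link between such projections and face dimensions appears in Meyer and Woodroofe [15]. Removing terminals in batches follows Chuzhoy and Khanna [6], and boosting a crude approximation to an accurate one is in the spirit of Sherman [17].

**Roadmap.** Section 2 fixes notation. Section 3 gives a version of Jain's counting argument that does not start from a vertex. Section 4 describes and analyzes the algorithm. The Appendix proves three deferred lemmas in Sections 5, 6 and 7, and treats the other applications in Section 8.

## 2 Preliminaries

The input graph may have parallel edges. We assume that a solution exists, that $n,k\le m$, and that $\varepsilon$ is below a small absolute constant. Let $p$ be the largest power of two that is at most $\varepsilon/(k\log(m/\varepsilon))$.

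**The Cut Relaxation.** Fix a *root* $\rho$ of largest label. It suffices to give each $v$ its $r_v$ paths to $\rho$. All cuts below are subsets of $V-\rho$. Put $f(S)=\max_{v\in S}r_v$ and $f(\emptyset)=0$.

An *instance* has a set $B$ of *free* edges and a set $E$ of *priced* edges with costs $c$. Initially $B=\emptyset$. We write $\delta(S)$ for the priced edges leaving $S$, and $\delta_B(S)$ for the free ones. A vector $x\in[0,1]^E$ is *feasible* if
$$x(\delta(S))\ge g(S):=f(S)-|\delta_B(S)|\qquad\text{for all }S.$$
The set $S$ is *tight* if equality holds. A set of priced edges is feasible if its indicator vector is. LP denotes the least cost of a feasible vector. In flow arguments, a free edge has capacity 1 and a priced edge has capacity $x_e$.

An *endpoint* always means an end of a priced edge. There are $2|E|$ endpoints, and several may sit at one vertex.

**Claim 1.** If $y\in[0,1]^E$ violates no constraint by more than $\eta\le\frac12$, then $\min\{1,y/(1-\eta)\}$ is feasible.

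Indeed, suppose $i$ edges of $\delta(S)$ are capped at 1 and $g(S)-i\ge1$. The other edges have $y$-value at least $g(S)-i-\eta\ge(1-\eta)(g(S)-i)$.

**Known Results.** We use the following.

* *Uncrossing* [12]. For $x\ge0$, the function $h(S)=g(S)-x(\delta(S))$ satisfies
$$h(X)+h(S)\le\max\{h(X\cap S)+h(X\cup S),\ h(X\setminus S)+h(S\setminus X)\}.$$
If $X$ crosses a member $S$ of a laminar family, each of the four sets on the right crosses fewer members than $X$ does. If $x$ is feasible and positive, the incidence vectors of the tight cuts have a basis indexed by a laminar family of tight sets.
* *Path packing* (Lovász [13], Cherkassky [5]). Every capacitated undirected graph with a set of terminals has a fractional packing of paths between distinct terminals with the following property. The paths ending at each terminal have total value equal to the minimum cut separating it from the other terminals.
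* *Minimum-cost flow* [19]. For a network of size $N$ with integer data of magnitude at most $U$, an optimal integral flow and optimal vertex potentials can be found in $N\log^{O(1)}(NU)$ expected time.

## 3 Counting Without a Vertex

**Definition.** A member $S$ of a laminar family of tight sets is *pure* if it has a single child $S'$ and the *ring* $S\setminus S'$ contains exactly two endpoints, as follows. One belongs to an *incoming* edge from $S'$, the other to an *outgoing* edge leaving $S$, and these two edges have the same value.

Distinct pure rings have distinct incoming edges. The next lemma says that if a random change of the objective gains little, then almost every edge is the incoming edge of a pure ring. We write $x\circ u$ for the coordinatewise product.

**Lemma 1** *Let $0<\beta,\zeta<1$, $\sigma>0$, $a\in\mathbb R^E$ and $M=|E|$. Let $x$ be feasible with $0<x_e<\frac1{4(1+\beta)}$ for all $e$. Put $K=\{u\in[1-\beta,1+\beta]^E: x\circ u\text{ is feasible}\}$. Suppose that, for $\xi$ uniform in $[-1,1]^E$,*
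$$\mathbb E\max_{u\in K}\,(a+\sigma\xi)\cdot(\mathbf 1-u)\le\sigma\beta\zeta^2M.$$
*Then for some $u\in K$, the vector $x^*=x\circ u$ has a laminar family of tight sets with at least $(1-15\zeta)M$ pure members and at most $12\zeta M$ other members.*

**Proof.** Let $u=u(\xi)$ maximize $(a+\sigma\xi)\cdot(\mathbf 1-u)-\frac{\sigma\zeta}{2\beta}\|u-\mathbf 1\|^2$ over $K$. Equivalently, $u$ is the Euclidean projection of $\mathbf 1-\frac{\beta}{\sigma\zeta}(a+\sigma\xi)$ onto $K$.

Projection onto a polytope is continuous and piecewise affine. Almost everywhere, its Jacobian is the orthogonal projector $\Pi$ onto the directions of the smallest face containing the image. Hence $\partial u_e/\partial\xi_e=-(\beta/\zeta)\Pi_{ee}$. As $\xi_e$ runs through $[-1,1]$, the coordinate $u_e$ changes by at most $2\beta$, so $\mathbb E\,\Pi_{ee}\le\zeta$. Summing over $e$, the face has expected dimension at most $\zeta M$.

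The maximum is non-negative because $\mathbf 1\in K$. The hypothesis therefore gives $\mathbb E\|u-\mathbf 1\|^2\le2\beta^2\zeta M$. So the expected number of coordinates equal to $1\pm\beta$ is at most $2\zeta M$. Fix an outcome in which this number and the dimension sum to at most $3\zeta M$. The tight cuts of $x^*$ then have rank at least $(1-3\zeta)M$. Let $\mathcal L$ be a laminar basis for them.

Assign each endpoint to the smallest member of $\mathcal L$ containing it, if there is one. A leaf receives at least five endpoints, since all values are below $\frac14$. If $S$ has a single child $S'$, then $\delta(S)\ne\delta(S')$, while the values of the two cuts differ by an integer. So $S$ receives at least two endpoints, and it is pure if it receives exactly two.

Let there be $n_0$ leaves, $n_2$ pure sets and $n_3$ other sets with one child. At most $n_0$ sets have several children. Hence
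$$|\mathcal L|\le2n_0+n_2+n_3,\qquad 2M\ge5n_0+2n_2+3n_3.$$
It follows that $n_0+n_3\le2(M-|\mathcal L|)\le6\zeta M$, which gives both bounds. $\square$

## 4 Our Algorithm

### 4.1 The Main Ideas

We maintain a feasible $x$ and buy every edge whose value reaches $1/(4+\varepsilon)$. The aim of a *stage* is to reduce the number of priced edges by a constant factor, at a negligible increase in cost.

A stage first lowers the cost of $x$ plus a small multiple of $\sum_e\ln x_e$. The logarithms give every edge a comparable share of the linearized objective, however small its cost or value. A solver of inverse polylogarithmic accuracy is therefore enough.

When this descent stops, Lemma 1 arranges most edges into *strands*, which are sequences of edges linked by pure rings. If two strands are joined often by free edges, flow can be moved from one to the other. A second kind of perturbation, constant along stretches of a strand, detects this. So at the end of the descent most strands are isolated.

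We then free some edges at random and double the cost of others. Every long interval of a strand keeps almost the same cost. The danger is that later stages will use many short intervals that happened to become cheap. We show that on an isolated strand almost all such intervals are redundant, and a pruning step removes them.

### 4.2 Subroutines Required

The following lemma is proved in Section 5.

**Lemma 2** *Let $0<\eta\le\frac12$. The following routines exist. The first takes $m\,p^{-O(1)}$ expected time and the other two take $m\,(p\eta)^{-O(1)}$.*

*(a) Cover returns a feasible set of cost at most $\alpha\cdot\mathrm{LP}$, where $\alpha=p^{-O(1)}$.*

*(b) Solve is given positive costs and a bound $U\ge\mathrm{LP}$. It returns a feasible vector of cost at most $\mathrm{LP}+\eta U$.*

*(c) Flows is given a feasible $x$ and a set $T\subseteq V-\rho$ of vertices of label $j\ge1$. It returns at most $(p\eta)^{-O(1)}$ flows. Each respects the capacities and is conserved outside $T+\rho$. Every $s\in T$ has net outflow more than $j-\eta$ in one of them.*

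### 4.3 The Algorithm Details

**Parameters.** Fix a large even constant $C$ and let $p_i=p^{C^i}$. Put
$$\theta=p_1,\quad\gamma=p_2,\quad b=1/p_3,\quad\mu=p_4,\quad t=1/p_6,\quad\beta=p_7,\quad\nu=\mu^3t,\quad x_{\min}=p_9/m.$$
An *amplitude* is a power of two between $p_8$ and $\frac12$. Every comparison between parameters below holds because $p_{i+1}=p_i^C$ is smaller than a fixed power of $p_i$ whose exponent does not depend on $C$.

To *trim* a feasible vector, set its entries below $x_{\min}$ to zero and apply Claim 1. This multiplies any non-negative linear cost by at most $1+2p_9$.

The algorithm starts by running Cover, then Solve with $\eta=p/\alpha$, and trimming. This gives a feasible $x$ of cost $W\le(1+O(p))\mathrm{LP}$. The number $W$ stays fixed from here on.

**Tidying.** First delete the edges of value zero. Then *buy* every edge of value at least $1/(4+\varepsilon)$, that is, move it to $B$. Finally, while some component $Q$ of $(V,B)$ contains one or two endpoints, do the following.

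* If $\rho\in Q$, delete all priced edges. This is safe because all labels outside $Q$ must be zero, so $g(S)\le g(S\cap Q)<1$ for every $S$.
* Otherwise all labels in $Q$ are zero. If two distinct edges end in $Q$, replace them by one edge joining their other ends. It gets the sum of their costs and the smaller of their values, and choosing it will mean choosing both. If only one edge ends in $Q$, delete it.

Tidying takes nearly linear time and keeps $x$ feasible. Afterwards, every component of $(V,B)$ has no endpoints or at least three.

**Noise.** We use two random vectors $\xi\in[-1,1]^E$. *Uniform noise* has independent uniform entries. *Path noise* is generated as follows.

1. Choose $j\in\{1,\dots,k\}$ and $i\in\{1,\dots,\lceil\log_2 8n\rceil\}$ uniformly. Put each non-root vertex of label $j$ in $T$ independently with probability $2^{-i}$.
2. Run Flows with $\eta=\mu/100$ and pick one of its flows uniformly. If $T$ is empty, use the zero flow.
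3. Push flow around cycles of free edges until the free edges with non-integral flow form a forest. This takes $O(m\log m)$ time with dynamic trees [18].
4. Call a free or priced edge *fractional* if its flow is at least $\mu/2$ away from every integer. Split the graph of fractional edges into maximal paths whose inner vertices have degree two, opening cycles anywhere. Cut each path into consecutive *pieces* with $\nu$ priced edges, the last possibly with fewer.
5. Give each piece an independent random sign, and let $\xi_e$ be the sign of the piece containing $e$. If there is no such piece, put $\xi_e=0$.

**A Stage.** Let $M_0$ be the number of priced edges when the stage begins, and $M$ the current number. Put $\lambda=p^2W/M_0$. Define $\psi(0)=0$ and $\psi(z)=2+\ln(z/x_{\min})$ for $z\ge x_{\min}$. The potential is
$$\Phi=\frac{c(\text{edges bought in this stage})}{4+\varepsilon}+c\cdot x+\lambda\sum_{e\in E}\psi(x_e).$$

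**Step 1: Descent.** Begin by tidying. A *trial* with amplitude $\sigma$ draws a noise vector $\xi$ and sets
$$\ell_e=c_e+\lambda(1+\sigma\xi_e)/x_e.$$
It runs Solve for the costs $\ell$, with $U=\ell\cdot x$ and additive error $\lambda\sigma^2M$, and trims the result. The trial *succeeds* if moving to this vector lowers $\Phi$ by at least $\lambda\sigma^2M$.

Run a batch of $1/p_9$ trials for each amplitude and each kind of noise. If one succeeds, move to its vector, tidy, and start a new batch. Stop as soon as $M\le M_0/2$ or a whole batch fails.

If $M=0$, return the bought edges. If $0<M\le M_0/2$, return them together with the output of a new stage on the current instance. Otherwise continue.

**Step 2: Thinning.** Let $A=\{e: x_e\ge\theta,\ c_ex_e\le8W/M\}$. Put each edge of $A$ in $Z$ independently with probability $\frac12$. Let $c'$ equal 0 on $Z$, $2c$ on $A\setminus Z$, and $c$ elsewhere. Run a new stage with free edges $B\cup Z$, priced edges $E\setminus Z$, costs $c'$ and the restriction of $x$. It returns a set $F$ such that $F\cup Z$ is feasible.

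**Step 3: Pruning.** Take $B\cup F$ as free and $Z$ as priced, with costs $c$. Run Solve with $U=c(Z)$ and $\eta=\gamma$, obtaining $y$. Let $Y=\{e\in Z:y_e\ge\sqrt\gamma\}$. Make $Y$ free as well, and run Cover to obtain $Y'\subseteq Z\setminus Y$. Return $F\cup Y\cup Y'$ together with the edges bought in Step 1.

### 4.4 Analysis

The output of a stage is feasible by construction. To bound its cost we assume $c\cdot x\le2W$, which is verified in the proof of Theorem 8.

Put $a_e=1+c_ex_e/\lambda$ and call $a_e+1$ the *weight* of $e$. While $M>M_0/2$, the total weight is $O(M/p^2)$. Define the *gain*
$$\Gamma_\sigma(\xi)=\max\{(a+\sigma\xi)\cdot(\mathbf 1-u):\ x\circ u\text{ is feasible}\}.$$
Thus $\lambda\Gamma_\sigma(\xi)$ is the amount by which $\ell\cdot x$ exceeds the LP optimum for $\ell$. We call $x$ *stuck* if $\mathbb E\,\Gamma_\sigma(\xi)\le5\sigma^2M$ for every amplitude and both kinds of noise.

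**Lemma 3** *Step 1 never increases $\Phi$ and runs $p^{-O(1)}$ trials. With high probability, $x$ is stuck whenever Step 2 is reached.*

**Proof.** Tidying does not increase $\Phi$. Initially $\Phi=O(W)$, and each success lowers it by at least $p^2p_8^2W/2$. This bounds the number of trials.

Let a trial produce $x\circ u$. Counting the errors of Solve and of trimming,
$$\ell\cdot(x\circ u-x)\le-\lambda\Gamma_\sigma(\xi)+2\lambda\sigma^2M.$$
For every edge we have
$$\psi(x_eu_e)-\psi(x_e)\le(1+\sigma\xi_e)(u_e-1)+\sigma^2.$$
If $u_e=0$, this holds because the left side is at most $-2$. Otherwise it follows from $\ln u-z(u-1)\le z-1-\ln z\le(z-1)^2$, valid for $z\ge\frac12$.

So $\Phi$ changes by at most $-\lambda\Gamma_\sigma(\xi)+3\lambda\sigma^2M$, and the trial succeeds if $\Gamma_\sigma(\xi)\ge4\sigma^2M$. The gain lies between zero and the total weight. Hence, if $x$ is not stuck, trials of some type succeed with probability $\Omega(p^2p_8^2)$. The batch then contains a success with high probability. $\square$

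From now on $x$ is tidy and stuck. We first show that few edges have very small values.

**Lemma 4** *For each amplitude $\sigma\le p^5$, the number of edges with $x_e<\sigma^2$ is $O(M\sqrt\sigma/p^2)$.*

**Proof.** Call an edge *small* if $x_e<2\sigma^2$. In each component of $(V,B)$, list the endpoints along an Euler tour of a spanning tree. Divide the list into consecutive groups of three to five. In each group, move all endpoints of small edges to one vertex of the group. If the group has an endpoint of an edge that is not small, use the vertex of that endpoint. This defines a modified instance, used only in this proof.

A set $S$ with $g(S)>0$ is left by fewer than $k$ free edges. It therefore splits at most $2k$ groups, and at most $10k$ endpoints change sides. By Claim 1, there is a factor $\omega=1+O(k\sigma^2)$ with the following property. If a vector bounded by $2x$ is feasible in one of the two instances, then $\omega$ times that vector is feasible in the other.

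We apply Lemma 1 to $\omega x$ in the modified instance, with $p$ in the role of $\beta$. For $u\in K$, the vector $\omega^2x\circ u$ is feasible in the original instance. So the expectation in Lemma 1 is at most
$$5\sigma^2M+O(k\sigma^2)\cdot O(M/p^2)=O(\sigma^2M/p^3),$$
and we may take $\zeta=O(\sqrt\sigma/p^2)$.

Suppose an edge $e$ with $x_e<\sigma^2$ were the incoming edge of a pure ring. The outgoing edge would then be small too. But the vertex at which $e$ enters the ring holds either a whole group or an endpoint of an edge that is not small. Both are impossible. So there are at most $15\zeta M$ such edges $e$. $\square$

Now apply Lemma 1 to $x$ itself, with $\sigma=p_8$ and $\zeta=\beta$. Fix the resulting vector $x^*$ and its laminar family.

**Definition.** A *tube* is a chain $S_0\subset S_1\subset\dots\subset S_N$ with $N=bt$, in which each $S_i$ with $i\ge1$ is pure and has child $S_{i-1}$. We require that $f$ have a single value $j$ on the chain, and that $S_N$ contain at most twice as many vertices of label $j$ as $S_0$. A tube is divided into $t$ *blocks* of $b$ consecutive rings.

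The pure sets form at most $12\beta M$ maximal chains. Break these wherever $f$ changes or the number of vertices of label $f(S)$ passes a power of two. There are $O(k\log n)$ breaks per chain. Cut the parts into tubes with disjoint rings. This leaves out $O(\beta Nk\log n)M\le\gamma M$ rings.

**Definition.** Within a tube, link the incoming edge of each ring to its outgoing edge. The resulting sequences are the *strands*. A *connector* is a path of free edges inside one block that joins endpoints of two different strands. A block is *thin* if one of its rings has an incoming edge with $x^*_e<\mu$. Any other block is *mixed* if it has a connector, and *clean* if it has none.

The edges of a strand share one $x^*$-value, and each $\delta(S_i)$ contains exactly one of them. So the values of the strands in a tube sum to at most $k$.

By Lemma 4 with $\sigma=2\sqrt\mu$, the thin blocks contain $O(b\mu^{1/4}/p^2)M\le\gamma M$ rings. Section 6 uses path noise to bound the mixed blocks.

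**Lemma 5** *The mixed blocks contain at most $\gamma M$ rings.*

Thus all but $O(\gamma M)$ priced edges are incoming edges of rings in clean blocks. In particular, $M\ge b$.

**Definition.** Take a clean block and a strand of value at least $\theta/2$. The edges of the strand with both ends in the block form a *run*. If some edges of a run are designated as *gaps*, the maximal intervals of its other edges are its *segments*.

There are at most $2kM/(\theta b)$ runs, and they contain all but $O(\gamma M)$ edges of $A$. The next lemma is proved in Section 7.

**Lemma 6** *Let $z$ be a feasible vector whose entries are multiples of $\gamma$ and which vanishes on the gaps of a run. Then $z$ can be set to zero on all but $O(k^2/\gamma^2)$ segments of that run without losing feasibility.*

**Lemma 7** *With high probability, $|Z|\ge M/8$, $c'\cdot x\le c\cdot x+pW$, and $c(F\cup Y\cup Y')\le c'(F)+pW$.*

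**Proof.** By Lemma 4, at most $M/4$ edges have $x_e<\theta$. At most $M/4$ have $c_ex_e>8W/M$. So $|A|\ge M/2$. Since $M\ge b$, the first two assertions follow from Hoeffding's inequality.

Every edge of $A$ costs at most $\bar c=8W/(\theta M)$. The runs were fixed before $Z$ was drawn. So, with high probability, every interval $I$ of every run satisfies
$$c(I)\le c'(I)+\bar c\sqrt{|I|}/p.\tag{1}$$
The rest of the proof applies to any $F$ that Step 2 may return.

Designate the edges outside $F\cup Z$ as gaps. Round $y$ up to multiples of $\gamma$, and extend it by 1 on $F$ and by 0 elsewhere. Apply Lemma 6 to the runs one after another. Let $Z_0$ consist of the edges of $Z$ in the segments that are set to zero.

The restriction of the resulting vector to $Z$ is feasible for the LP of Step 3. It costs at most $c\cdot y+\gamma c(Z)-\sum_{e\in Z_0}c_ey_e$. Since $y$ is within $\gamma c(Z)$ of the optimum, the last sum is at most $2\gamma c(Z)$. Hence $c(Y\cap Z_0)\le2\sqrt\gamma\,\bar cM$.

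Call a segment *long* if it has more than $1/\gamma$ edges. We account for $F\cup Y\cup Y'$ in four parts.

* By (1), the long segments have total cost at most their $c'$-cost plus $\bar cM\sqrt\gamma/p$. Their $c'$-cost comes entirely from edges of $F$.
* Every other edge of $F$ has $c_e\le c'_e$.
* Every other edge of $Y$ lies in $Z_0$, in no run, or in a surviving segment that is not long. The last two kinds number at most $O(\gamma M)+\frac{2kM}{\theta b}\cdot O(k^2/\gamma^3)=O(\gamma M)$.
* The restriction of $y$ to $Z\setminus Y$ is feasible for the call to Cover. So $c(Y')\le\alpha\sqrt\gamma\,\bar cM$.

The total excess over $c'(F)$ is at most $p^{-O(1)}\sqrt\gamma\,W/\theta\le pW$. $\square$

**Theorem 8** *For the Survivable Network problem with vertex labels in $\{0,\dots,k\}$ and non-negative edge costs, there is a randomized algorithm with expected running time $m\cdot\mathrm{poly}(k,\log m,1/\varepsilon)$. With high probability, it returns a solution of cost at most $4+\varepsilon$ times the optimum of the cut relaxation.*

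**Proof.** By Lemma 7, each stage passes at most $\frac78$ of its priced edges to the next. So there are $O(\log m)$ stages.

At the start of a stage, $\lambda\sum_e\psi(x_e)=O(p^2W\log(m/\varepsilon))=O(pW)$. By Lemma 3, Step 1 therefore raises $c\cdot x+c(\text{bought edges})/(4+\varepsilon)$ by $O(pW)$. Step 2 adds at most $pW$. Over all stages the increase is $O(pW\log m)=O(\varepsilon W)$, which verifies inductively that $c\cdot x\le2W$.

Each pruning step loses at most $pW$ more. Summing from the last stage back to the first, the output costs at most $(4+\varepsilon)(1+O(\varepsilon))W=(4+O(\varepsilon))\mathrm{LP}$. Rescaling $\varepsilon$ gives the stated factor.

There are $p^{-O(1)}$ subroutine calls, each taking $m\,p^{-O(1)}$ expected time. We abort if a low-probability failure causes the bound on the number of calls to be exceeded.

It remains to bound the numbers involved. Let $c_0$ be the least cost such that the edges of cost at most $c_0$ are feasible. It is found by binary search, using Cover as a feasibility test (Section 5). Then $c_0\le\mathrm{LP}\le mc_0$, and we may assume $c_0>0$. Edges costing more than $mc_0/\varepsilon$ have total value at most $\varepsilon$ in an optimal vector, so by Claim 1 we may delete them. Round the other costs up to positive multiples of $\varepsilon c_0/m$. These changes lose a factor $1+O(\varepsilon)$.

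All costs and tolerances now lie within a factor $(m/\varepsilon)^{O(1)}$ of one another. So $O(\log(m/\varepsilon))$ bits suffice for every number, including the noise. Feasible vectors are always rounded upwards. $\square$

# Appendix

## 5 The Subroutines

All three routines of Lemma 2 use one procedure. Its input is a set $T\subseteq V-\rho$ of vertices of label $j$, a tolerance $\eta\le1$, and three vectors $\bar x,y,\ell$ on the priced edges. A priced edge has capacity $\bar x_e$, and a flow $\varphi_e$ on it costs $\ell_e\max\{0,|\varphi_e|-y_e\}$. Free edges have capacity 1 and cost nothing.

**Elimination.** Let $D=\lceil\log_2n\rceil$, and let $q$ be a prime between $2kD/\eta$ and $4kD/\eta$. Associate with each $v\in T$ a distinct polynomial $P_v$ of degree at most $D$ over $\mathbb F_q$. Consider the $q^2$ sets $\{v\in T:P_v(i)=i'\}$ for $i,i'\in\mathbb F_q$. Each vertex of $T$ lies in $q$ of them, and any two vertices lie together in at most $D$.

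A *round* makes one copy of the graph for each of these sets. In that copy, the members of the set are sources with supply at most $j$ each. The rest of $T$, together with $\rho$, are sinks. We compute a minimum-cost flow of total value $(q-D)j|T|$ over all copies. Let $\Lambda(y)$ be its cost.

**Claim 2.** If $z\le\bar x$ is feasible, then this flow exists and $\Lambda(y)\le q^2\sum_e\ell_e\max\{0,z_e-y_e\}$.

To see this, apply the path packing theorem with capacities $z$ and terminals $T+\rho$. For each $v\in T$, select paths of total value $j$ ending at $v$. In each copy, route from every source those of its selected paths whose other end is a sink. No path is used twice in one copy, so the capacities $z$ are respected. Each path selected for $v$ is used in at least $q-D$ of the copies in which $v$ is a source. This proves the claim.

The total unused supply is $Dj|T|\le\eta q|T|/2$. So at least half of the $q|T|$ sources send more than $j-\eta$, and some copy contains at least $|T|/(2q)$ such sources. We *keep* the flow of that copy and remove those sources from $T$. After $O(q\log n)$ rounds, $T$ is empty.

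**Claim 3.** If $S$ meets the initial set $T$, some kept flow sends more than $j-\eta$ out of $S$.

Indeed, consider the last round that removes a vertex of $S$. In its kept copy, $S$ contains no sink.

**Flows and Cover.** For part (c), run Elimination with $\bar x=x$ and return the kept flows.

For part (a), take $\bar x=\mathbf 1$, $y=0$, $\ell=c$ and $\eta=1$. Run Elimination on the non-root vertices of each positive label, using integral flows. By Claim 3, the priced edges used by the kept flows form a feasible set. By Claim 2, its cost is $O(kq^3\log n)\cdot\mathrm{LP}$. All the flow problems are solvable exactly when the instance is feasible, so this also tests feasibility.

**Solve.** Let $\ell$ be the costs. We try all positive multiples $U'$ of $\eta U$ up to $2U$, and return the cheapest feasible vector found. Consider a value with $\mathrm{LP}\le U'\le\mathrm{LP}+\eta U$.

We maintain $y\ge0$ with $\ell\cdot y=U'$. An iteration runs Elimination for every positive label, with $\bar x=\mathbf 1$. It solves at most $J=O(kq\log n)$ flow problems.

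Suppose each of them has $\Lambda(y)\le\eta U/J$. Give each priced edge the largest amount that a kept flow sends through it. This vector costs at most $U'+\eta U$. By Claim 3, it violates no constraint by more than $\eta$. Claim 1 then gives a feasible vector of cost $\mathrm{LP}+O(\eta U)$.

Otherwise some flow problem has $\Lambda(y)>\eta U/J$. The function $\Lambda$ is convex, and its optimal potentials give a subgradient $-w$ at $y$. Explicitly, $w_e=0$ if $y_e\ge1$. Otherwise $w_e$ is the sum over all copies of $\min\{\ell_e,|\Delta_e|\}$, where $\Delta_e$ is the potential difference across $e$. Thus $0\le w_e\le q^2\ell_e$.

Fix a vector $z$ that dominates an optimal solution and has $\ell\cdot z=U'$. By Claim 2, $\Lambda(z)=0$, and so $w\cdot(z-y)>\eta U/J$. Regard $\ell_ey_e/U'$ as a probability distribution on the edges. Update it by multiplicative weights, with rewards $w_e/(q^2\ell_e)\in[0,1]$.

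In every such iteration, the fixed distribution $\ell_ez_e/U'$ earns at least $\eta/(2Jq^2)$ more than ours. But the regret over $\tau$ iterations is $O(\sqrt{\tau\log m})$ [1]. So the first case occurs within $O((Jq^2/\eta)^2\log m)$ iterations, which is the number we allow for each $U'$. Rescaling $\eta$ completes the proof of Lemma 2. $\square$

## 6 Switching Between Strands

Fix a tube $S_0\subset\dots\subset S_N$ on which $f=j$, and write $R_i=S_i\setminus S_{i-1}$. We first describe the flow through it and then prove Lemma 5.

### 6.1 The Flow Through a Tube

A vertex of label $j$ in $S_0$ can send $j$ units to $\rho$ under the capacities $x^*$. Every $S_i$ is tight, so this flow saturates all edges leaving $S_i$, in the outward direction.

Consider the ring $R_i$. Let its incoming edge end at $v_i$ and its outgoing edge start at $v_i'$. Inside the ring, the flow carries one unit from each entering free edge and one unit to each departing free edge. It also carries an amount strictly between 0 and 1 from $v_i$ to $v_i'$.

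The edges inside the ring have integer capacities. So the cut conditions for this routing remain true when the last amount is replaced by 0, and also when it is replaced by 1.

The first replacement gives an integral flow in each ring. After discarding cycles, these combine into a flow $\varphi_0$ consisting of at most $k$ edge-disjoint paths of free edges. We call these paths *rails*. Each rail crosses each $S_i$ once, and every free edge leaving an $S_i$ lies on a rail.

The second replacement gives a path $\pi_i$ from $v_i$ to $v_i'$ inside $R_i$, in the residual graph of $\varphi_0$. A strand together with the paths $\pi_i$ of its rings is a walk through the tube. Start from $\varphi_0$, send along each such walk the value of its strand, and saturate the priced edges that bypass all rings. The result is a flow $\varphi$ of value $j$ from $S_0$ to $V\setminus S_N$.

**Claim 4.** Every $X\subseteq S_N\setminus S_0$ has $g(X)\le0$.

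Let $v\in X\cap R_i$. Every subset of $R_i$ has priced cut value below 1, and hence has $g\le0$. By Menger's theorem, $v$ has $r_v$ edge-disjoint free paths leaving $R_i$. Each ends with an edge of a rail. Continue it along that rail, away from $R_i$, until it leaves $S_N\setminus S_0$. The paths remain edge-disjoint, so $|\delta_B(X)|\ge r_v$.

**Claim 5.** Change $x^*$ to $x'\in[0,1]^E$, altering only edges with both ends in the rings of a single tube. Any number of tubes may be involved. If each tube still carries its flow value $j$ from $S_0$ to $V\setminus S_N$, then $x'$ is feasible.

The end sets $S_0,S_N$ of all tubes form a laminar family and remain tight. If some set is violated, uncrossing gives a violated set $X$ that crosses none of them. The cut of $X$ contains an altered edge of some tube. So either $S_0\subseteq X\subseteq S_N$ or $X\subseteq S_N\setminus S_0$. The flow excludes the first case, and Claim 4 excludes the second.

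**Claim 6.** Suppose a *window* of consecutive blocks contains connectors between the strands $\Sigma$ and $\Sigma'$ in $k+1$ different blocks. Then the residual graph of $\varphi_0$ has a path of free edges inside the window from an endpoint of $\Sigma$ to an endpoint of $\Sigma'$.

Let $X$ be the set reachable in this way from the endpoints of $\Sigma$ in the window. Any free edge between $X$ and the rest of the window carries a rail out of $X$. No rail can re-enter $X$ within the window, so there are at most $k$ such edges. Some connector avoids them all, and so lies inside $X$.

**Claim 7.** With probability $\mu^{O(1)}$, path noise selects a flow with the following property. Throughout the tube, every strand of value at least $\mu$ lies on a path of fractional edges whose vertices in the tube have degree two among the fractional edges.

Let $S_0$ contain $n_0$ vertices of label $j$, so that $S_N$ contains at most $2n_0$. With probability $\Omega(1/(k\log n))$, the noise chooses this $j$ and an $i$ with $4n_0\le2^i<8n_0$. Then, with constant probability, $T\cap S_N$ is a single vertex $s\in S_0$. With probability $\mu^{O(1)}$, the selected flow sends more than $j-\mu/100$ out of $s$.

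Under $x$, each cut $S_i$ has capacity at most $j+2\beta k$. So the flows on the edges entering and leaving a ring differ from their values in $\varphi$ by at most $\mu/10$ in total.

Consider a ring $R_i$ of a strand with value $z\in[\mu,\frac14)$. Its internal edges with non-integral flow form a forest. Apply flow conservation modulo 1 to one tree of this forest. This shows that $v_i$ and $v_i'$ lie in the same tree. Now apply it to one side of a tree edge. The flow on that edge is within $\mu/10$ of $\pm z$ modulo 1 if the edge separates $v_i$ from $v_i'$. Otherwise it is within $\mu/10$ of an integer.

So the fractional edges touching $R_i$ are exactly its two priced edges and the tree path between them. This proves the claim.

### 6.2 Proof of Lemma 5

Suppose there are more than $\gamma M/b$ mixed blocks. We show that $x$ is not stuck for path noise with amplitude $\sigma=p_5$.

**Choosing the Windows.** There are at most $M/N$ tubes. So at least $\gamma M/(2N)$ of them have $\gamma t/2$ or more mixed blocks. Give each ring the weight of its incoming edge. At least $\gamma M/(4N)$ of these tubes have weight $O(N/(\gamma p^2))$. Call them *good*.

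A good tube has at most $k/\mu$ strands of value at least $\mu$. So two such strands $\Sigma,\Sigma'$ have connectors in at least $\gamma t\mu^2/(2k^2)\ge6\nu$ blocks.

Divide the first $\nu$ of these blocks into groups of $k+1$ consecutive ones, ignoring a remainder. The groups span disjoint windows, and we choose the lightest. Choose a second window in the same way from the last $\nu$ of these blocks. Each chosen window has weight
$$O\!\left(\frac{k}{\nu}\cdot\frac{N}{\gamma p^2}\right)=O\!\left(\frac{kb}{\gamma p^2\mu^3}\right)\le\mu^{-4}.$$
At least $4\nu-1$ consecutive edges of $\Sigma$ lie between the two windows.

**Two Moves.** Use Claim 6 to pass from $\Sigma$ to $\Sigma'$ in the first window. Follow the walk of $\Sigma'$ to the second window, and use Claim 6 to pass back to $\Sigma$. Then return to the start, backwards along the walk of $\Sigma$. Send $\mu/2$ units around this closed walk, and change $x^*$ on the priced edges accordingly.

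The free edges remain within capacity. On each of them, the new flow is $\varphi_0$ plus a non-negative combination of residual paths for $\varphi_0$, and the coefficients sum to at most 1.

Call this change of $x^*$ the move $\Delta^+$. Exchanging the roles of the strands gives a move $\Delta^-$. By Claim 5, we may choose $\Delta^+$, $\Delta^-$ or neither, separately in each good tube.

**The Gain.** Put $D^\pm=\sum_e(a_e+\sigma\xi_e)\Delta_e^\pm/x_e$. The two moves cancel outside the windows. On the edges involved, $\mu/2\le x_e$. Hence $|D^++D^-|\le2\mu^{-4}$.

Condition on a flow as in Claim 7. Then a whole piece of $\nu$ edges lies on $\Sigma$ between the windows. Its sign is independent of all other signs, and its coefficient in $D^+-D^-$ has absolute value at least $\sigma\mu\nu$. So $\mathbb E|D^+-D^-|\ge\sigma\mu\nu$. The best of the three choices gains
$$\max\{0,-D^+,-D^-\}\ge\tfrac12\big(|D^+-D^-|-|D^++D^-|\big).$$
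Since $\sigma\mu\nu=p_5\mu^4t\ge4\mu^{-4}$, its conditional expectation is at least $\sigma\mu\nu/4$. For any other flow, the best choice gains at least zero.

Passing from $x$ to $x^*$ loses at most $\beta$ times the total weight. Summing over the good tubes,
$$\mathbb E\,\Gamma_\sigma(\xi)\ \ge\ \mu^{O(1)}\cdot\frac{\gamma M}{4N}\cdot\frac{\sigma\mu\nu}{4}-O(\beta M/p^2)\ \ge\ \mu^{O(1)}\sigma M.$$
Here we used $\nu/N=\mu^3/b$, so the exponent does not depend on $C$. As $\sigma=\mu^C$, the right side exceeds $5\sigma^2M$. This contradicts the assumption that $x$ is stuck. $\square$

## 7 Dropping Segments

We now prove Lemma 6. Form a multigraph $H$ with $1/\gamma$ copies of each free edge and $z_e/\gamma$ copies of each priced edge. Multiply all labels by $1/\gamma$. Then $H$ meets all requirements.

Let $V'$ be the set of vertices reachable from the endpoints of the run's strand by free edges inside its block. The block is clean, so $V'$ contains no other endpoints. A rail that meets $V'$ stays in $V'$ throughout the block.

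Each gap is the outgoing edge of some ring $R_i$. Cut $V'$ along the corresponding sets $S_i$. The parts between consecutive gaps are the *compartments* $C_1,\dots,C_L$. Every segment, apart from at most two at the ends of the run, lies in its own compartment.

The only edges of $H$ leaving a compartment are rail edges. Regard the copies of a rail as separate rails, and let $\kappa\le k/\gamma$ be the number that meet $V'$. Subdivide their edges where necessary, so that each visits every compartment. The compartments now form a row. Exactly $\kappa$ edges join consecutive compartments, and $\kappa$ edges leave each end of the row.

**Definition.** A row of compartments has $2\kappa$ boundary edges, indexed by rail and side. Its *linkage* is the set of pairs $(J,J')$ of disjoint, equally large sets of boundary edges that can be joined by $|J|$ edge-disjoint paths inside the row.

Fix the sides of a cut for all vertices outside a row. By Menger's theorem, the linkage determines the least number of the row's edges that must be cut. Rows with equal linkage are therefore interchangeable in all cut computations concerning outside vertices. We call them *equivalent*.

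For $I\subseteq\{1,\dots,L\}$, let $H_I$ be the row in which each compartment outside $I$ is replaced by its $\kappa$ rails, made disjoint from one another.

**Claim 8.** Along an increasing sequence of sets $I$, the linkage of $H_I$ changes at most $4\kappa^2$ times.

In the line graph, edge-disjoint paths become vertex-disjoint paths, and enlarging $I$ only adds adjacencies. Let $A_I$ be the adjacency matrix of the line graph of $H_I$, with a separate indeterminate for each direction of each adjacency. Let $T_I$ be the $2\kappa\times2\kappa$ submatrix of $(\mathrm{Id}-A_I)^{-1}$ indexed by the boundary edges.

The minor $\det T_I[J,J']$ is nonzero exactly when $(J,J')$ is in the linkage; see Mason [14]. Indeed, by Jacobi's identity it is a nonzero multiple of the complementary minor of $\mathrm{Id}-A_I$. The terms of that minor are distinct monomials. They correspond to vertex-disjoint systems of paths from $J$ to $J'$ together with cycles.

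Let $\mathfrak p_I$ be the ideal of polynomials over $\mathbb Q$, in $4\kappa^2$ variables, that vanish at the entries of $T_I$. It is the kernel of a homomorphism into a field, and so it is prime. If $I\subseteq I'$, then $T_I$ is obtained from $T_{I'}$ by setting some indeterminates to zero. Hence $\mathfrak p_{I'}\subseteq\mathfrak p_I$. The inclusion is strict when the linkage changes. A chain of prime ideals in this polynomial ring has at most $4\kappa^2$ strict inclusions, which proves the claim.

**Marking.** Start with $I=\emptyset$ and scan the compartments from left to right. If adding $i$ to $I$ changes the linkage of $H_I$, add it and *mark* $C_i$. By induction, after step $i$ the row $H_I$ is equivalent to the prefix $C_1\cdots C_i$. In particular, if $C_i$ is not marked, then $C_1\cdots C_i$ is equivalent to $C_1\cdots C_{i-1}$.

Repeat the scan independently from right to left. At most $8\kappa^2$ compartments are marked in all. Let $H'$ be obtained from $H$ by deleting the priced edges of the unmarked compartments. Every prefix and suffix of the row in $H'$ retains its marked compartments and all rails. It is therefore equivalent to its counterpart in $H$.

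**Feasibility.** A vertex outside the row, or in a marked compartment, thus has the same connectivity to $\rho$ in $H'$ as in $H$.

It remains to consider a vertex $v$ in an unmarked compartment $C_i$. Write $r$ for its multiplied label. Appending $C_i$ to the prefix before it does not change the linkage, and the same holds for the suffix after it. So we may insert $r$ full copies of $C_i$ on each side of $v$'s compartment, in both $H$ and $H'$, without changing the connectivity from $v$ to $\rho$.

Suppose that in the enlarged $H'$, a set $X$ containing $v$ and avoiding $\rho$ is left by fewer than $r$ edges. Then some inserted copy on the left and some inserted copy on the right have no internal edge in the cut.

Treat each connected component of $C_i$ separately. Its copies are joined to one another by its own rails, and by nothing else. In each of the two uncut copies, it lies wholly on one side of the cut. We rearrange $X$ on the part between these two copies.

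* If the two copies are on different sides, every rail of the component is cut somewhere between them. Cut the rails instead immediately before or after the middle compartment, so that the middle copy of the component lies in $X$.
* If they are on the same side, move everything between them to that side.

The second case does not remove $v$ from $X$. By Claim 4, $v$ has $r$ edge-disjoint free paths leaving its compartment, and these extend along the rails to the two uncut copies. If both copies of its component were outside $X$, the cut would have at least $r$ edges.

The cut has not grown, and it now splits no component of the middle copy of $C_i$. Restoring the deleted edges of that copy therefore leaves the cut below $r$. Replacing the prefix and the suffix by their equivalents from $H$ then contradicts the feasibility of $H$.

So $H'$ is feasible, and at most $8\kappa^2+2$ segments survive. $\square$

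## 8 Other Applications

**Single-Source Requirements.** Here a root is given, and each vertex $v$ needs $r_v\le k$ edge-disjoint paths to it. Give the root label $k$, and Theorem 8 applies. Subset $k$-Edge-Connectivity is the case in which all labels are 0 or $k$.

**Augmentation and Multiple Copies.** To augment an existing network, give its edges cost zero and count them in $m$. If an edge may be bought repeatedly, replace it by $k$ parallel copies. For requirements given by vertex labels at most $k$, both variants thus have a $(4+\varepsilon)$-approximation, with high probability, in $m\cdot\mathrm{poly}(k,\log m,1/\varepsilon)$ expected time.
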